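# Associative Memory as a Nearest-Neighbor Table: The Exact Cost of Partial Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Associative language models such as MeMo superpose context–label pairs in a compressed state, and answer queries that match a stored context only in part. We determine how small such a state can be at high load, over all architectures and learning rules. Contexts consist of $h$ random tokens from a vocabulary of size $n$, and there are $\ell$ labels. The number $M$ of stored pairs ranges from $\exp(\ln^4(hn\ell))$ up to the exponential limit at which queries stop identifying their context. If each token of the query is visible with probability $t$, the optimal cost of accuracy $1/\ell+p$ is $\bigl(p(1-t)/t+o(1)\bigr)\log_2 M$ bits per pair. We also give an exact formula for bit flips, token substitutions, and other memoryless corruptions. In every case the optimum is attained by an unordered table of shortened contexts, so superposition saves nothing to leading order, even for one-bit labels. The main tool is a covering theorem for distributions whose blockwise conditional laws are simple.

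## 1 Introduction

An associative memory is useful because it can answer a query that only resembles a stored key. Correlation matrix memories achieve this by adding all associations into one matrix (Anderson, 1972; Kohonen, 1972), and MeMo builds a language model on the same principle (Zanzotto et al., 2025). Straziota (2026) identified single-layer MeMo as a random sketch of a Hamming-kernel vote, and studied how its accuracy depends on the size of the sketch.

That analysis concerns one architecture, and it suggests three general questions. How much memory does partial matching require if any architecture is allowed? Can a distributed representation be smaller than a table with one record per context? Must a memory that is only asked for labels retain information about the contexts themselves?

We answer these questions for all loads from quasi-polynomial to exponential. With exact queries, $(1+o(1))\log_2\ell$ bits per pair suffice, and the contexts need not be stored (Dietzfelbinger and Pagh, 2008). Suppose instead that each token is visible with a fixed probability $t<1$. We prove that the smallest memory with vanishing error then has

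$$
\Bigl(1-\frac1\ell+o(1)\Bigr)\,\frac{1-t}{t}\;M\log_2M\quad\text{bits}.
$$

A Hamming nearest-neighbor rule on truncated contexts attains this size. Theorem 7 gives the optimum for every accuracy and for general corruption channels.

The main contribution is the lower bound, which also answers the third question. We show that a memory with accuracy $1/\ell+p$ must help to predict the tokens of a stored context from the remaining tokens. Summed over positions, this advantage is at least $(p-o(1))\log_2M$ bits.

**Related work.** Capacity theorems for associative memories usually fix the retrieval rule. Examples are dense memories of polynomial or exponential capacity (Krotov and Hopfield, 2016; Demircigil et al., 2017) and optimally trained linear memories (Barnfield et al., 2026; Giorlandino et al., 2026). Among results that allow any architecture, Gripon and Rabbat (2013) require the entire pattern to be recalled. Goswami et al. (2017) and Bubeck and Sellke (2021) require robustness to worst-case perturbations, and Panigrahy et al. (2008) restrict the number of memory probes. Brown et al. (2021) and Feldman et al. (2025) derive memorization bounds from strong data processing inequalities. Applied directly to our problem with fixed $\ell$, such inequalities give a constant number of bits per pair.

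The closest results concern identification systems (Willems et al., 2003; Westover and O'Sullivan, 2008; Tuncel, 2009). There each pattern has its own record, and the decoder must return the pattern's index. Our upper bound uses their construction, with the order of the records discarded. Our converse removes both assumptions: the state may be any function of the whole dataset, and the answer may be a single bit. To our knowledge, no matching lower bound was known in this setting.

Our covering argument is related to the decompositions of weakly dependent laws into near-product laws by Eldan (2018) and Austin (2020). Those approximate in transportation distance. We need pointwise domination, and the exact leading constant in the exponent.

## 2 Preliminaries

**Notation and data model.** Let $\mathcal V=\{1,\dots,n\}$, with $n,\ell\ge2$. The dataset $\mathcal D=((s_j,y_j))_{j=1}^M$ consists of independent uniform elements of $\mathcal V^h\times\{1,\dots,\ell\}$. The index $J$ is uniform on $\{1,\dots,M\}$ and independent of the data. We write

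$$\Lambda=\ln M,\qquad R=\Lambda/h.$$

Information and memory size are measured in nats, and $D(\cdot\|\cdot)$ is relative entropy. A *measure* is nonnegative and has total mass at most one, while a *law* has mass exactly one. The string $x_{-r}$ is $x$ without its $r$-th entry. All limits are taken as $M\to\infty$.

**Corrupted queries.** The query $q$ is obtained by passing the tokens of $s_J$ independently through a channel $\Gamma$. To *$t$-mask* a string is to keep each symbol independently with probability $t$, and to replace the others by a new blank symbol. We consider two cases.

- **(M)** $\Gamma$ is $t$-masking for a fixed $t\in(0,1)$, and $n$ may vary with $M$.
- **(C)** $\Gamma$ is a fixed finite channel, and some output symbol is reachable from every token. Unreachable output symbols are deleted.

Case (C) includes bit flips and random token substitutions. In both cases there are a symbol $o$ and a constant $c>0$ with $\Gamma(o\mid x)\ge c$ for all $x\in\mathcal V$.

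**Short summaries.** A summary of $o(M)$ nats reveals almost nothing about a typical stored pair.

**Lemma 1.** *Let $\xi_1,\dots,\xi_M$ be i.i.d., let $V$ take at most $e^K$ values, and let $J$ be independent of all these variables. Then $I(V;\xi_J)\le K/M$. If $K=o(M)$,* *replacing $\xi_J$ by a fresh independent copy changes the law of $(V,\xi_J)$ by $o(1)$ in total variation.*

*Proof.* By independence, $I(V;\xi_J)\le\frac1M\sum_jI(V;\xi_j)\le H(V)/M$. The second claim is Pinsker's inequality. ∎

## 3 Problem Formulation

**Problem (Recall from a corrupted context).** Choose an encoder that maps $\mathcal D$ to a state $W$ with at most $e^B$ values, and a decoder $\widehat y(W,q)$. Minimize the *size* $B$ subject to a prescribed *accuracy* $\mathbb P(\widehat y(W,q)=y_J)$.

We place no restriction on computation. Shared randomness, such as the codebooks of MeMo, is free, because it can be fixed to its best value. The problem therefore covers every trained or Hebbian model with finitely many bits of data-dependent state.

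Let $S$ be a uniform token and let $O$ be its image under $\Gamma$. Throughout, we assume that for some constant $\varepsilon_0>0$,

$$
\bigl(\ln(hn\ell)\bigr)^4\;\le\;\Lambda\;\le\;(1-\varepsilon_0)\,h\,I(S;O).\tag{1}
$$

The quantity $I(S;O)$ is the identification capacity of Willems et al. (2003). The optimal size will be expressed through

$$
F(x)=\inf\bigl\{I(U;S)-I(U;O)\;:\;I(U;O)\ge x\bigr\},
$$

where $U$ ranges over finite random variables such that $U-S-O$ is a Markov chain.

The function $F$ vanishes for $x\le0$, is nondecreasing, and is finite up to $I(S;O)$. It is convex by time sharing. Hence it is Lipschitz up to $(1-\varepsilon_0)I(S;O)$, and $F(x)/x$ has a finite limit as $x\downarrow0$. In case (M) we have $I(U;O)=t\,I(U;S)$, so for every $n$,

$$
F(x)=\frac{1-t}{t}\,x\qquad(0\le x\le t\ln n).\tag{2}
$$

## 4 The Table Memory

Fix $0\le p\le1-1/\ell$ and a small $\varepsilon>0$.

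**Sequence encoding.** The first $m$ tokens of a context are mapped to one of $N$ records. In case (M), the record is the prefix itself, with $m=\lceil(1+\varepsilon)\Lambda/(t\ln n)\rceil$ and $N=n^m$. It *matches* a query if the two agree at every visible position of the prefix.

In case (C), fix $U$ as in the definition of $F$. Set $m=\lceil(1+\varepsilon)\Lambda/I(U;O)\rceil$, and draw $N=\lceil e^{(1+\varepsilon)mI(U;S)}\rceil$ codewords with i.i.d. letters distributed as $U$. The record is a codeword jointly typical with the prefix, if there is one, and is arbitrary otherwise. It *matches* a query if it is jointly typical with the first $m$ symbols of the query.

**Memorization.** Among the first $\lceil pM\ell/(\ell-1)\rceil$ pairs, select those whose label is not $1$. Store their records and labels as an unordered multiset. If there are more than $M'=\lceil(p+\varepsilon)M\rceil$ of them, store nothing.

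**Retrieval and decoding.** Return the label of a matching record, or the label $1$ if no record matches. In case (M), this is Hamming nearest-neighbor classification with a rejection rule.

**Theorem 2 (Size of the table).** *Under (1), the parameters can be chosen so that the accuracy is at least $1/\ell+p-o(1)$ and $B/M\le p\,hF(R)+o(\Lambda)$.*

*Proof.* Counting multisets and using $N\ge M$ gives

$$
B\le\ln\binom{N\ell+M'}{M'}\le M'\bigl(\ln N-\Lambda+o(\Lambda)\bigr).
$$

The number of selected pairs is $pM+o(M)$ with probability $1-o(1)$. For the accuracy, it therefore suffices to check that with probability $1-o(1)$ a query matches the record of its own context and no other.

In case (M), condition (1) gives $m\le h$ and $m\to\infty$. With probability $1-o(1)$, at least $(1-o(1))tm$ prefix positions are visible. A false match then has probability at most $Mn^{-(1-o(1))tm}=o(1)$. Also $\ln N=(1+\varepsilon)\Lambda/t+o(\Lambda)$. Let $\varepsilon\to0$ slowly and use (2).

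In case (C), it suffices to treat subsequences along which $R\to R_0$. Take $R_0<R_1<I(S;O)$, and choose $U$ within $\varepsilon$ of optimal for $F(R_1)$. For small $\varepsilon$ we have $m\le h$. We use three standard facts on typicality (El Gamal and Kim, 2011, Chapters 2–3), valid for small enough typicality parameters:

- A jointly typical codeword exists with probability $1-o(1)$.
- That codeword matches the query with probability $1-o(1)$.
- A word independent of the query matches it with probability at most $e^{-(1-\varepsilon/3)mI(U;O)}=o(1/M)$.

Finally, $\ln N-\Lambda\le\bigl(F(R_1)/R_1+O_{R_1}(\varepsilon)\bigr)\Lambda$. Let $\varepsilon\to0$ and then $R_1\downarrow R_0$, and note that $hF(R)=\Lambda F(R)/R$. ∎

## 5 Analysis

We now show that no memory is smaller. The idea is to study the posterior law of a stored context given $W$. If this law predicts individual tokens poorly, we describe it approximately with $o(M)$ nats. By Lemma 1 it is then too close to the prior to support recall.

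The argument has four steps:

1. Section 5.1 shows that recall confines the stored contexts to a set of very small prior probability.
2. Section 5.2 builds a short description of a joint law from short descriptions of its conditional laws.
3. Section 5.3 uses this description to bound from below the information that $W$ holds on individual tokens.
4. Section 5.4 converts that information into memory size.

The first three steps hold in a slightly more general setting. The strings $X_1,\dots,X_M$ are i.i.d. with law $\mu=\pi^{\otimes h}$ over an alphabet of size $a\ge2$, and $\ln(ha\ell)=O(\Lambda^{1/4})$. Their labels are independent and uniform. The state $W$ is any finite random variable, and $J$ is independent of the data and of $W$.

We write $X$ for the string of index $J$, and from now on subscripts of $X$ denote positions. Masks are always drawn independently of everything else. We also write $\mu$ for the prior law of any masked part of $X$.

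### 5.1 From Recall to Membership

We start with a standard low-degree approximation.

**Lemma 3 (Near-product measures).** *Fix $t\in(0,1)$. Let $\kappa\ge0$, $0<\gamma\le1/2$ and $m\le h$. There is a family $\mathcal P_\kappa$ of measures on masked strings of length $m$, with*

$$
\ln|\mathcal P_\kappa|\le(ha)^{C_t(\kappa+\ln(1/\gamma))},
$$

*that has the following property. If a measure $\rho$ satisfies $\rho\le e^\kappa\lambda$ for some product law $\lambda$, then its $t$-masked image is within $\ell_1$-distance $\gamma$ of a member of $\mathcal P_\kappa$.*

*Proof.* Round the marginal probabilities of $\lambda$ up to positive multiples of $1/(ha)$, and normalize. This gives one of at most $(ha)^{ha}$ product laws $\lambda'$, and $\lambda\le(1+1/h)^h\lambda'\le e\lambda'$. The density $f=\rho/\lambda'$ satisfies $\|f\|^2_{L^2(\lambda')}\le e^{\kappa+1}$.

Let $\Omega$ be the set of visible positions. Relative to the masked image of $\lambda'$, the masked image of $\rho$ has density $\mathbb E_{\lambda'}[f\mid x_\Omega]$. In the orthogonal decomposition of $f$ (O'Donnell, 2014, Chapter 8), a component involving $i$ positions survives this conditional expectation with probability $t^i$. Deleting the components with $i>d$ therefore changes the masked density by at most $(t^de^{\kappa+1})^{1/2}$ in $L^2$. This is at most $\gamma/4$ for some $d=O_t(\kappa+\ln(1/\gamma))$.

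The remaining function lies in a ball of radius $e^{\kappa+1}$, in a space of dimension at most $(ha)^d$. That ball has a $\gamma/4$-net of size at most $(1+8e^{\kappa+1}/\gamma)^{(ha)^d}$. Conditional expectation is a contraction, and the $L^2$ norm dominates the $L^1$ norm. The masked images are thus covered by the stated number of $\ell_1$-balls of radius $\gamma/2$. Choose one image from each ball that contains one. ∎

**Lemma 4 (Recall implies membership testing).** *Fix $t\in(0,1)$. Suppose that $y_J$ can be recovered from $W$ and a $t^2$-masking of $X$ with probability at least $1/\ell+p-o(1)$. Let $\widetilde X$ be a $t$-masking of $X$. Then there are sets $H_w$ such that*

$$
\mu(H_w)\le e^{-\Lambda^{0.7}}\quad\text{for all }w,\qquad\mathbb P(\widetilde X\in H_W)\ge p-o(1).
$$

*Proof.* Put $\kappa=\Lambda^{0.7}$ and $\gamma=e^{-\Lambda^{0.31}}$. Let $H_w$ be the set of $x$ with $\mathbb P(\widetilde X=x\mid W=w)>e^\kappa\mu(x)$. Then $\mu(H_w)\le e^{-\kappa}$.

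For each label $y$, the measure

$$\rho_{w,y}(x)=\mathbb P(\widetilde X=x,\ y_J=y\mid W=w)\,\mathbf 1\{x\notin H_w\}$$

is at most $e^\kappa\mu$. Apply Lemma 3 with alphabet size $a+1$. The $t$-masked image $\widetilde\rho_{w,y}$ is within $\gamma$ of some $P_{w,y}\in\mathcal P_\kappa$. Define $g_w(x)=\arg\max_yP_{w,y}(x)$, with a fixed rule for ties.

The query can be generated by $t$-masking $\widetilde X$. Given $W=w$, the probability that the decoder is correct and $\widetilde X\notin H_w$ is therefore at most

$$
\sum_x\max_y\widetilde\rho_{w,y}(x)\le\sum_x\widetilde\rho_{w,g_w(x)}(x)+2\ell\gamma.
$$

Averaged over $w$, the last sum is at most the accuracy of $g_W$. The function $g_W$ takes at most $|\mathcal P_\kappa|^\ell$ values, and $\ell\ln|\mathcal P_\kappa|\le e^{O(\Lambda^{0.95})}=o(M)$. By Lemma 1 its accuracy is at most $1/\ell+o(1)$. Since $\ell\gamma=o(1)$, the claim follows. ∎

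### 5.2 Gluing Conditional Laws

Lemma 3 pays a factor $C_t\ln(ha)$ in the exponent for each nat of $\kappa$, so it cannot give the correct constant. We will apply it only to short blocks, conditioned on the other blocks. The next theorem assembles these conditional laws, and it charges the dependence between blocks with coefficient exactly one.

**Theorem 5 (Gluing).** *Let $L\ge20$ and $0<\gamma\le e^{-L}$. For $b=1,\dots,L$, let $\beta_b\ge0$ and $\Delta_b\ge1$, and let $\mathcal P_b$ be a nonempty family of at most $e^{\Delta_b}$ measures on a finite set $\mathcal Z_b$. Put $\mathcal Z=\prod_b\mathcal Z_b$. There is a family $\mathcal Q$ of measures on $\mathcal Z$, with*

$$
\ln|\mathcal Q|\le\gamma^{-4L^2}\,\ln|\mathcal Z|\,\prod_{b=1}^Le^{\beta_b}\Delta_b,\tag{3}
$$

*that has the following property. Let $\nu$ be any law on $\mathcal Z$, and choose any measures $P_{b,z_{-b}}\in\mathcal P_b$. Let $G$ be the set of $z$ in the support of $\nu$ such that, for every $b$,*

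$$
\nu(z_b\mid z_{-b})\le\gamma^{-1}P_{b,z_{-b}}(z_b)\qquad\text{and}\qquad\nu(z_b\mid z_{-b})\le e^{\beta_b}\nu(z_b\mid z_{<b}).\tag{4}
$$

*Then some $Q\in\mathcal Q$ satisfies $\nu\{z\in G:\nu(z)>\gamma^{-3L}Q(z)\}\le7L\gamma$.*

The description of $\nu$ lists sampled values of the first block, each with a recursive description of the remaining blocks. Bayes' rule turns this list into weighted samples from every conditional law of the first block. The weights are only approximate, so we retain several candidates for each conditional law. We select them by the stable-lottery argument of Cheng et al. (2019).

*Proof.* We prove the property for the last $i$ blocks by induction on $i$, with factor $A=\gamma^{-3i}$ and exceptional mass $7i\gamma$. For $i=0$ the space is a single point. Suppose that $\mathcal Q'$ works for some $i<L$, and add the preceding block, with parameters $\mathcal P,\beta,\Delta$. Write a point as $(z,x)$, where $z$ is the new block, and write $P_x$ for the measure that (4) assigns to that block.

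*Construction.* Put $N=\lceil e^\beta A\Delta\gamma^{-4}\rceil$ and $K=4A/\gamma^2$. Each list $(z^j,Q^j)_{j\le N}$ of block values and members of $\mathcal Q'$ defines one member of the new family, as follows. Let

$$
\omega(z,x)=\frac1N\sum_{j=1}^N\mathbf 1\{z^j=z\}\,Q^j(x),\qquad\omega(x)=\sum_z\omega(z,x).
$$

For $P\in\mathcal P$ and a tuple $\mathbf P=(P^1,\dots,P^k)\in\mathcal P^k$, let $E(P,\mathbf P)=\{z:P(z)>\max_{l\le k}P^l(z)\}$. For each $x$ and $k$ there is a random tuple $\mathbf P$ such that

$$
\mathbb E_{\mathbf P}\,\omega\bigl(E(P,\mathbf P),x\bigr)\le\omega(x)/k\qquad\text{for every }P\in\mathcal P.\tag{5}
$$

Indeed, if $P$ is drawn from any distribution and $\mathbf P$ consists of $k$ independent copies, then each $z$ lies in $E(P,\mathbf P)$ with probability at most $1/(k+1)$. The minimax theorem gives (5).

Fix such a random tuple for each $x$ and $k$, depending only on the list, and set $\overline P_{x,k}=\mathbb E\,\frac1k\sum_lP^l$. Define $Q(z,x)$ as $\omega(x)$ times the average of $\overline P_{x,k}(z)$ over the powers of two $k\in[1,K]$. There are at most $3+3L\log_2(1/\gamma)\le1/(8\gamma)$ such powers.

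*Choice of the list.* Given $\nu$, apply the induction hypothesis to each $\nu(\cdot\mid z)$, obtaining $Q_z\in\mathcal Q'$. Let $G'$ be the part of $G$ on which $\nu(x\mid z)\le AQ_z(x)$. Then $\nu(G\setminus G')\le7i\gamma$. Let $\nu'$ be the restriction of $\nu$ to $G'$.

Draw $z^1,\dots,z^N$ independently from the marginal of $\nu$, and set $Q^j=Q_{z^j}$. For a fixed $x$ and a fixed set $E$, consider

$$
\frac1N\sum_j\nu(x\mid z^j)\,\mathbf 1\{z^j\in E,\ (z^j,x)\in G'\}.
$$

This average has mean $\nu'(E,x)$ and is at most $A\,\omega(E,x)$. By (4) and Bayes' rule, each summand is at most $e^\beta\nu(x)$. If the mean is at least $\gamma\nu(x)$, the Chernoff bound shows that the average falls below half its mean with probability at most $\exp(-N\gamma e^{-\beta}/8)$.

Take a union bound over the whole block space and the at most $e^{K\Delta}$ sets $E(P_x,\mathbf P)$ with $k\le K$. Since $N\gamma e^{-\beta}/8\ge K\Delta+\ln(2/\gamma)$, with probability at least $1-\gamma$ all these sets satisfy

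$$
\nu'(E,x)\le\max\{\gamma\nu(x),\,2A\,\omega(E,x)\}.\tag{6}
$$

We can therefore fix a list for which (6) holds outside a set of $x$ of $\nu$-mass at most $\gamma$.

*Domination.* Discard that set of $x$. Also discard the $x$ with $\omega(x)>\nu(x)/\gamma$, and those with $\nu'(x)\le\gamma\nu(x)$. The total $\nu'$-mass discarded is at most $3\gamma$.

For a remaining $x$, inequality (6) for the whole block space gives $2A\omega(x)\ge\gamma\nu(x)$. Hence there is a power of two $k\in[1,K]$ with

$$
\frac{2A\,\omega(x)}{\gamma\,\nu(x)}\le k\le\frac{4A\,\omega(x)}{\gamma\,\nu(x)}.
$$

For this $k$, inequalities (5) and (6) give $\mathbb E_{\mathbf P}\,\nu'(E(P_x,\mathbf P),x)\le2\gamma\nu(x)$. Discard the $z$ that lie in $E(P_x,\mathbf P)$ with probability above $1/2$. By Markov's inequality, this removes $\nu'$-mass at most $4\gamma\nu(x)$.

Every remaining $(z,x)\in G'$ has $\overline P_{x,k}(z)\ge P_x(z)/(2k)$. Consequently,

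$$
Q(z,x)\ge8\gamma\,\omega(x)\,\frac{P_x(z)}{2k}\ge\frac{\gamma^2}{A}\,\nu(x)P_x(z)\ge\frac{\gamma^3}{A}\,\nu(z,x).
$$

The exceptional mass has grown by at most $7\gamma$, which completes the induction.

*Counting.* Adding block $b$ gives $\ln|\mathcal Q|\le N(\ln|\mathcal Z_b|+\ln|\mathcal Q'|)$, with $N\le\gamma^{-4L}e^{\beta_b}\Delta_b$. Iterating proves (3). ∎

### 5.3 Information on Individual Tokens

For an event $T$, let $\nu_w$ be the law of $X$ given $W=w$ and $T$. We define the *cloze information*

$$
\mathcal C_T=\sum_{r=1}^h\mathbb E\Bigl[D\bigl(\nu_W(X_r\in\cdot\mid X_{-r})\,\big\|\,\pi\bigr)\Bigm|T\Bigr].
$$

When $T$ is the sure event, this equals $\sum_rI(X_r;W\mid X_{-r})$. It is then the total log-loss that the memory saves when the positions of a stored string are hidden one at a time.

**Theorem 6 (Cloze information).** *Fix $t,\theta\in(0,1)$, and let $\mathbb P(T)\ge\theta$. Let $\widetilde X$ be a $t$-masking of $X$, and let $H_w$ be sets with $\mu(H_w)\le e^{-\Lambda^{0.65}}$. Then*

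$$
\mathcal C_T\ge\Lambda\;\mathbb P(\widetilde X\in H_W\mid T)-o(\Lambda).
$$

*Proof.* We may assume $\mathcal C_T\le\Lambda$. Probabilities are conditional on $T$ unless stated otherwise. Set

$$\delta=1-\sqrt t,\qquad L=\lceil\Lambda^{0.3}\rceil,\qquad\gamma=e^{-\Lambda^{0.31}}.$$

*Random blocks.* Draw $u$ uniformly from $[1-\delta,1]$. Independently assign each position to one of the blocks $\Pi_1,\dots,\Pi_L$, each with probability $u/L$, and discard it otherwise. Let $\Pi$ denote this assignment together with $u$. Let $Z_b$ be a $(1-\delta)$-masking of $X_{\Pi_b}$, and let $Z=(Z_1,\dots,Z_L)$. We generate $\widetilde X$ by keeping each visible symbol of $Z$ with probability $(1-\delta)/u$.

Write $\nu$ for the law of $(X,Z)$ given $W$, $\Pi$ and $T$. Define the nonnegative integers

$$
\beta_b=\Bigl\lceil\ln_+\frac{\nu(Z_b\mid Z_{-b})}{\nu(Z_b\mid Z_{<b})}\Bigr\rceil,\qquad
\kappa_b=\Bigl\lceil\ln_+\frac{\nu(X_{\Pi_b}\mid Z_{-b})}{\prod_{r\in\Pi_b}\nu(X_r\mid Z_{-b})}\Bigr\rceil .
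$$

*Expected values.* Let $\varphi(v)$ be the expected relative entropy between the marginals of $\nu_W$ and $\mu$ on a random set $\Omega$, which contains each position independently with probability $v$. Differentiating this polynomial gives

$$
\varphi'(v)=\sum_r\mathbb E\,D\bigl(\nu_W(X_r\in\cdot\mid X_{\Omega\setminus\{r\}})\,\big\|\,\pi\bigr).
$$

By convexity of relative entropy, $\varphi'$ is nondecreasing. It is nonnegative, and $\varphi'(1)=\mathcal C_T$.

Given $u$, each position is visible in $Z_{-b}$ independently with probability $v=u(1-\delta)(1-1/L)$. Replacing the denominator in $\beta_b$ by $\mu(Z_b)$ can only increase the expected log-ratio. By the chain rule, that expectation is thus at most

$$\varphi\bigl(v+(1-\delta)u/L\bigr)-\varphi(v)\le\mathcal C_T/L.$$

Similarly, the expected log-ratio in $\kappa_b$, given $u$, equals

$$
\varphi(v+u/L)-\varphi(v)-\frac uL\varphi'(v)\le\frac{\varphi'(v+1/L)-\varphi'(v)}{L}.
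$$

The numerator on the right has integral at most $\mathcal C_T/L$ over $[0,1-1/L]$. Moreover, $v$ is uniform on a subinterval whose length is bounded below by a constant. The average over $u$ is therefore $O(\Lambda/L^2)$. This is a form of the pinning argument (Montanari, 2008; Raghavendra and Tan, 2012).

The reciprocal of each of the two ratios has mean at most one, so the negative part of its logarithm has mean at most one. We conclude that

$$
\mathbb E\sum_b\beta_b\le\mathcal C_T+2L,\qquad\mathbb E\sum_b\kappa_b=O(\Lambda^{0.7}).\tag{7}
$$

*A short description.* Call a vector of nonnegative integers $(\beta_b^\circ,\kappa_b^\circ)_{b\le L}$ *cheap* if

$$\sum_b\beta^\circ_b\le\Lambda-\Lambda^{0.98}\qquad\text{and}\qquad\sum_b\kappa^\circ_b\le\Lambda^{0.72}.$$

There are at most $N_0=(\Lambda+1)^{2L}$ cheap vectors, and $N_0L\gamma=o(1)$. Let $\mathcal E$ be the event that $(\beta_b,\kappa_b)_b$ is cheap.

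Fix $\Pi$, a state $w$, and a cheap vector. For each $b$ and $z_{-b}$, restrict the conditional law of $X_{\Pi_b}$ to the event $\kappa_b\le\kappa_b^\circ$. The restriction is at most $e^{\kappa^\circ_b}$ times a product law. By Lemma 3, its $(1-\delta)$-masked image is within $\gamma$ of some $P_{b,z_{-b}}\in\mathcal P_{\kappa_b^\circ}$.

The $z_b$ that violate the first inequality in (4) have $P_{b,z_{-b}}$-mass at most $\gamma$. They therefore have mass at most $2\gamma$ under the masked image. The second inequality in (4) holds whenever $\beta_b\le\beta_b^\circ$. Hence the probability that the fixed vector occurs and $Z$ violates (4) is at most $2L\gamma$.

Theorem 5 now supplies a measure $Q$ such that $\nu(Z)\le\gamma^{-3L}Q(Z)$ whenever the fixed vector occurs, up to probability $9L\gamma$. This measure belongs to a family $\mathcal Q$ that does not depend on $w$. By (3) and Lemma 3,

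$$
\ln\ln|\mathcal Q|\le\sum_b\beta_b^\circ+O\Bigl(\bigl(\Lambda^{0.72}+L\ln\tfrac1\gamma\bigr)\ln(ha)+L^2\ln\tfrac1\gamma\Bigr)\le\Lambda-\Lambda^{0.98}+O(\Lambda^{0.97}).
$$

Let $Q_w$ be the average of these measures over all cheap vectors. For fixed $\Pi$, the measure $Q_W$ takes at most $e^{o(M)}$ values. On $\mathcal E$, up to probability $o(1)$,

$$
\nu(Z)\le N_0\gamma^{-3L}Q_W(Z)=e^{O(\Lambda^{0.61})}Q_W(Z).\tag{8}
$$

*Conclusion.* By a change of measure, the event that $\widetilde X\in H_W$ and $\nu(Z)\le e^{\Lambda^{0.64}}\mu(Z)$ has probability at most $e^{\Lambda^{0.64}}\max_w\mu(H_w)=o(1)$. Together with (8), this shows that on $\mathcal E\cap\{\widetilde X\in H_W\}$, up to probability $o(1)$,

$$
Q_W(Z)\ge e^{\Lambda^{0.63}}\mu(Z).\tag{9}
$$

For a fresh independent string, (9) has probability at most $e^{-\Lambda^{0.63}}$. Applying Lemma 1 for each $\Pi$, we see that (9) has unconditional probability $o(1)$. The same holds given $T$, because $\mathbb P(T)\ge\theta$.

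Thus $\mathcal E$ fails on all but $o(1)$ of the event $\{\widetilde X\in H_W\}$. By (7), $\sum_b\kappa_b\le\Lambda^{0.72}$ with probability $1-o(1)$. It follows that $\sum_b\beta_b>\Lambda-\Lambda^{0.98}$ with probability at least $\mathbb P(\widetilde X\in H_W)-o(1)$. The first bound in (7) completes the proof. ∎

### 5.4 Full Storage Theorem

**Theorem 7 (Exact cost of partial matching).** *Assume (1), in either case (M) or case (C), and let $0\le p\le1-1/\ell$. Every memory with accuracy at least $1/\ell+p-o(1)$ satisfies*

$$
\frac BM\ge p\,hF(R)-o(\ln M).
$$

*The table memory of Section 4 attains this bound.*

*Proof.* The second statement is Theorem 2. For the first, fix small constants $\zeta\in(0,c)$ and $\theta>0$. In case (C), pass to a subsequence along which $R$ converges. Since $hF(R)=O(\Lambda)$, we may assume $p\ge3\theta$, at the price of an error $O(\theta\Lambda)$.

*A slightly cleaner channel.* Define the channel $\Gamma'$ by $\Gamma=(1-\zeta)\Gamma'+\zeta\mathbf 1_o$. Pass every stored context independently through $\Gamma'$. Write $s$ for the context of index $J$, $s_r$ for its $r$-th token, and $X$ for its image. The query can be simulated by $(1-\zeta)$-masking $X$ and filling the blanks with $o$. Lemma 4 therefore provides sets $H_w$ for a $\sqrt{1-\zeta}$-masking $\widetilde X$ of $X$.

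We now choose an event $T$ determined by $(W,s)$, and a number $\alpha\le1$, such that

$$
\mathcal C_T\ge\alpha\Lambda-o(\Lambda).\tag{10}
$$

In case (M), or if $R\to0$, take $T$ to be the sure event and $\alpha=p$. Then (10) follows from Theorem 6.

Otherwise the channel is fixed and $h=\Theta(\Lambda)$. Take $\alpha=1$ and

$$T=\{\mathbb P(\widetilde X\in H_W\mid W,s)\ge\theta\},$$

so that $\mathbb P(T)\ge p-\theta-o(1)$. Given $(W,s)$, the coordinates of $\widetilde X$ are independent. On $T$, McDiarmid's inequality thus places $\widetilde X$ within Hamming distance $h^{0.6}$ of $H_W$ with probability $1-o(1)$. This neighborhood has $\mu$-measure at most $e^{-\Lambda^{0.7}+O(h^{0.6}\ln h)}\le e^{-\Lambda^{0.65}}$. Applying Theorem 6 to the neighborhoods gives (10).

*Reduction to one token.* We use the classical telescoping argument of network information theory. Work conditionally on $T$, and let $\sigma$ be the uniform law on $\mathcal V$. Let $\rho_r$ be the law of $s_r$ given $(W,s_{<r},X_{>r})$. Since $T$ depends only on $(W,s)$, the law of $X_r$ given the same variables is $\rho_r\Gamma'$. This law is unchanged if we also condition on $X_{<r}$. Convexity then gives

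$$
\sum_r\mathbb E\,D(\rho_r\Gamma'\|\sigma\Gamma')\ge\mathcal C_T.
$$

Let $d_r$ be the expected relative entropy from the law of $(s_{\le r},X_{>r})$, given $W$ and $T$, to its unconditional law. By the chain rule and Lemma 1,

$$
\sum_r\mathbb E\bigl[D(\rho_r\|\sigma)-D(\rho_r\Gamma'\|\sigma\Gamma')\bigr]=d_h-d_0\le\frac{I(s;W,\mathbf 1_T)}{\mathbb P(T)}\le\frac{B/M+\ln2}{\mathbb P(T)}.
$$

Let $\rho=\rho_r$ for a uniform position $r$. If $T$ is sure, then $\mathbb E\rho=\sigma$. Otherwise $D(\mathbb E\rho\|\sigma)\le h^{-1}\ln(1/\mathbb P(T))=o(1)$. In that case we add one further value of $\rho$, with probability $o(1)$, to make its mean exactly $\sigma$. Since $n$ is then fixed, the two sums above change by $o(h)=o(\Lambda)$.

A random law with mean $\sigma$ is the posterior of $S$ given some variable $U$. Writing $O'$ for the image of $S$ under $\Gamma'$, we obtain

$$
hI(U;O')\ge\alpha\Lambda-o(\Lambda),\qquad h\bigl(I(U;S)-I(U;O')\bigr)\le\frac{B}{M\,\mathbb P(T)}+o(\Lambda).\tag{11}
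$$

Erasing $U$ with some probability scales both left-hand sides by the same factor. We may therefore also assume $I(U;O')\le R$.

*Return to the original channel.* For two output laws $P_0,P_1$ of $\Gamma$, put $P_v=(1-v)P_0+vP_1$. Taylor's formula gives

$$
D(P_1\|P_0)=\int_0^1(1-v)\sum_x\frac{(P_1(x)-P_0(x))^2}{P_v(x)}\,dv.
$$

The corresponding output laws of $\Gamma'$ satisfy $P'_1-P'_0=(P_1-P_0)/(1-\zeta)$ and $P_v'\ge(1-\zeta/c)P_v/(1-\zeta)$. Hence

$$I(U;O)\ge(1-\zeta)(1-\zeta/c)\,I(U;O')\ge I(U;O')-2\zeta R/c.$$

Combining this with (11), the definition of $F$ and its Lipschitz property, we get

$$
\frac BM\ge\mathbb P(T)\,hF(\alpha R)-O(\zeta\Lambda)-o(\Lambda).
$$

For the first choice of $T$, we have $hF(pR)=p\,hF(R)+o(\Lambda)$, either by (2) or because $F(x)/x$ converges as $x\downarrow0$. For the second choice, $\alpha=1$ and $\mathbb P(T)\ge p-\theta-o(1)$. Letting $\zeta,\theta\to0$ proves the theorem. ∎

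**Corollary 8 (Masks and bit flips).** *Under (1), the optimal size per pair for accuracy $1/\ell+p-o(1)$ is as follows, up to $o(\ln M)$.*

1. *For $t$-masking, it is $p\,\frac{1-t}{t}\ln M$.*
2. *For binary contexts with flip probability $f\in(0,1/2)$, it is $p\,h\bigl(H_2(x*f)-H_2(x)\bigr)$. Here $H_2$ is the binary entropy, $x*f=x(1-f)+f(1-x)$, and $x\in[0,1/2]$ solves $H_2(x*f)=\ln2-R$. If $\ln M=o(h)$, this equals $p\bigl((1-2f)^{-2}-1\bigr)\ln M$.*

*Proof.* The first formula is (2). For the second, Mrs. Gerber's lemma (Wyner and Ziv, 1973) states that $H(S\mid U)=H_2(x)$ implies $H(O\mid U)\ge H_2(x*f)$. Equality holds when $U$ is $S$ flipped with probability $x$. This determines $F$, and expanding at $x=1/2$ gives the last claim. ∎

**Remark 9 (Contexts are necessarily retained).** Lemma 4 and Theorem 6 use no bound on the size of $W$. Applied directly to the queried context $s$, they show that any model with accuracy $1/\ell+p$ on masked queries satisfies

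$$\sum_rI(s_r;W\mid s_{-r})\ge(p-o(1))\ln M.$$

This holds for every fixed positive masking probability, although the model is never asked to output a token of the context.

**Remark 10 (Range of validity).** The lower limit in (1) cannot be replaced by $\Lambda\ge C\ln(hn\ell)$ for any constant $C$. Let $\ell=2$ and $M=n^{k-1}$, with $k$ fixed and $n\to\infty$. Split the positions into $h/k$ disjoint $k$-tuples. Each tuple distinguishes almost all stored contexts, so it can index an exact-query table of $O(M)$ bits (Dietzfelbinger and Pagh, 2008). Some tuple is fully visible with probability $1-(1-t^k)^{h/k}$. For a large constant $h$, this gives high accuracy with $O(1)$ bits per pair.

Theorem 7 thus leaves room for savings at polynomial loads, which include the experiments on MeMo. It shows that no architecture keeps those savings once $\ln M\ge\ln^4(hn\ell)$. We do not know the best exponent in this condition.
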